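# On the exact convergence rates of depth-based separating surfaces

Claude

*Autonomous unpublished manuscript*

Ghosh and Chaudhuri (2005) studied two distribution-free ways of fitting a separating surface, one based on half-space depth and the other on regression depth, and proved that both are strongly consistent. This paper replaces their limit theorem by finite-sample bounds whose order cannot be improved in the worst case. Suppose that there are $m$ features and an effective sample size $n$, that the best surface has error at most $\ell$, and that the surfaces within $\varepsilon$ of the best form a set of diameter $O(\varphi(\varepsilon))$. For both criteria and every modulus $\varphi$, the minimax excess error is shown to have the order of the root of $n\varepsilon^2=m\varphi(\varepsilon)\log\{e+\ell/\varphi(\varepsilon)\}$. For balanced samples, the regression depth classifier attains this order without knowledge of $\ell$ or $\varphi$, provided that ties are broken by maximizing the margin. The half-space depth direction pays an additional $(m/n)\log(n/m)$, and no rule for breaking ties removes this term. The optimal training values do not pay it. As a consequence, we obtain a relative error bound, free of logarithms, for the sample half-space depth of a point.

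*Keywords:* generalized $U$-statistic; half-space depth; linear discriminant analysis; maximum margin; minimax rate; misclassification rates; packing number; regression depth

## 1. Introduction

In a two-class discrimination problem, a common strategy is to map each observation to a feature vector $\mathbf z\in\mathbb R^m$ and to separate the classes by a surface $\boldsymbol\alpha^{\rm T}\mathbf z+\beta=0$. Ghosh and Chaudhuri (2005) investigated two ways of choosing this surface. The half-space depth method maximizes the proportion of correctly ordered pairs formed from the two samples. The regression depth method (see also Christmann *et al.* 2002) minimizes the weighted training error. Their Theorem 3.1 says that, for either method, the optimal training value and the population value of the fitted surface converge almost surely to the population optimum. It gives no rate, and its proof allows $m$ to grow with the total sample size $N$ when $m\log N/N\to0$.

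Rates are available from the theory of empirical risk minimization. If the best surface has error $L$, the excess error of an empirical minimizer is at most of order
$$\sqrt{Lm\log(e/L)/n}+(m/n)\log(n/m)$$
(see, for example, Li *et al.* 2001; Hanneke *et al.* 2024). More generally, suppose that the $\varepsilon$-optimal surfaces form a set of diameter $\varphi(\varepsilon)$. The localized Vapnik–Chervonenkis bound is then the root of
$$n\varepsilon^2=m\varphi(\varepsilon)\log\{e+1/\varphi(\varepsilon)\}\tag{1.1}$$
(see Massart and Nédélec 2006; Koltchinskii 2006). Clémençon *et al.* (2008) developed a parallel theory for pairwise criteria. Fan *et al.* (2020) and Mukherjee *et al.* (2021) treated closely related estimators in growing dimension under additional regularity conditions.

The logarithms in these bounds have received much attention. For some classes of classifiers, $\log(e/L)$ is unavoidable for every rule that selects a member of the class (Hanneke *et al.* 2024). For half-spaces, both logarithms are needed in the uniform convergence inequality on which the usual proofs rest (Kontorovich and Larsen 2026). On the other hand, the maximum margin hyperplane has error $O(m/n)$ when $L=0$ (Bousquet *et al.* 2020). Mathiasen *et al.* (2026) attained the lower bound $\sqrt{Lm/n}+m/n$ (see Devroye and Lugosi 1995) by a specially constructed classifier, which is in general not a half-space. Hanneke *et al.* (2026) removed the logarithm under Tsybakov's noise condition, which is stronger than a condition on diameters.

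In this paper, we determine the worst-case behaviour of the two depth-based methods themselves, for every $\varphi$. We show that the numerator $1$ inside the logarithm in (1.1) can be replaced by $L$, and that the resulting rate is minimax. The absence of $\log(e/L)$ is the special case in which nothing is assumed about diameters. We also find the exact price of optimizing each criterion on the full training sample. This price is different for the two methods.

## 2. Description of the methodology

### 2.1. The two depth-based criteria

Let $\mathbf z_{11},\dots,\mathbf z_{1n_1}$ and $\mathbf z_{21},\dots,\mathbf z_{2n_2}$ be independent random samples from two arbitrary distributions on $\mathbb R^m$. Let $\pi_1,\pi_2>0$ be the prior probabilities, and put $N=n_1+n_2$. The two criteria are
$$U_{\mathbf n}(\boldsymbol\alpha)=\frac1{n_1n_2}\sum_{i,j}I\{\boldsymbol\alpha^{\rm T}(\mathbf z_{1i}-\mathbf z_{2j})>0\},$$
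$$\Delta_{\mathbf n}(\boldsymbol\alpha,\beta)=\frac{\pi_1}{n_1}\sum_iI\{\boldsymbol\alpha^{\rm T}\mathbf z_{1i}+\beta\le0\}+\frac{\pi_2}{n_2}\sum_jI\{\boldsymbol\alpha^{\rm T}\mathbf z_{2j}+\beta\ge0\}.$$
Their expectations are denoted by $U$ and $\Delta$. We treat the two cases in a common notation.

* In the *H-depth case*, $\theta=\boldsymbol\alpha$, $d=m$, $\widehat R=1-U_{\mathbf n}$ and $n=\min(n_1,n_2)$. The measure $P$ is the law of $w=\mathbf z_{11}-\mathbf z_{21}$.
* In the *R-depth case*, $\theta=(\boldsymbol\alpha,\beta)$, $d=m+1$, $\widehat R=\Delta_{\mathbf n}$ and $n=\min(n_1/\pi_1,n_2/\pi_2)$. The measure $P$ is the mixture, with weights $\pi_1$ and $\pi_2$, of the laws of $w=(\mathbf z_{11},1)$ and $w=-(\mathbf z_{21},1)$. We measure imbalance by $\rho=\max(n_1/\pi_1,n_2/\pi_2)/n$. If the priors are the sample proportions, then $n=N$ and $\rho=1$.

Put $V_\theta=\{w\in\mathbb R^d:\theta^{\rm T}w\le0\}$. In both cases $\widehat R(\theta)=\widehat P(V_\theta)$, where $\widehat P$ is the corresponding weighted empirical measure of the vectors $w$. We write
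$$R(\theta)=P(V_\theta),\qquad L=\inf_\theta R(\theta),\qquad \mathcal E(\theta)=R(\theta)-L.$$
Thus $L$ is $1-\sup U$ or $\inf\Delta$. An *optimizer* is any minimizer of $\widehat R$.

We count an observation lying on the surface as an error, whereas the version of $\Delta_{\mathbf n}$ in Ghosh and Chaudhuri (2005) counts it as correct for either class. If neither population charges a hyperplane, then for $\theta\ne0$ the two versions of $\Delta$ coincide, and those of $\Delta_{\mathbf n}$ almost surely differ by at most $m/n$. Parts (i) and (ii) of Theorem 3.1 below then cover both versions.

### 2.2. Maximum margin optimizers and thinned criteria

Optimizers are usually far from unique. Given any optimizer $\tilde\theta$, let $\hat\theta$ be the shortest vector satisfying $\hat\theta^{\rm T}w\ge1$ for all sample vectors $w$ with $\tilde\theta^{\rm T}w>0$. This vector is again an optimizer, and it is obtained from $\tilde\theta$ by solving one convex quadratic program. We call any such $\hat\theta$ a *maximum margin optimizer*.

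We also use *thinned* versions of $\widehat P$, for which the indices are chosen without looking at the data. In the H-depth case, we keep $n$ disjoint pairs and give each difference the weight $1/n$. In the R-depth case, we keep $\lceil n\pi_k\rceil$ observations from class $k$ and divide the weight $\pi_k$ equally among them. In both cases, $\widehat P$ is the average of its thinned versions. Each thinned version defines a thinned criterion, which has its own maximum margin optimizers.

### 2.3. Classes of populations

Fix $\ell\in[0,1]$. A *modulus* is a non-decreasing function $\varphi$ on $(0,\infty)$ such that $\varphi(\varepsilon)/\varepsilon$ is non-increasing and $\varepsilon\le\varphi(\varepsilon)\le\ell+\varepsilon$. Let $\mathcal P(\ell,\varphi)$ consist of the pairs of populations for which $L\le\ell$ and, for all $\varepsilon>0$,
$$P(V_\theta\,\triangle\,V_{\theta'})\le10\,\varphi(\varepsilon)\quad\text{whenever }\mathcal E(\theta)\le\varepsilon\text{ and }\mathcal E(\theta')\le\varepsilon.\tag{2.1}$$
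The factor 10 is only a normalization. The left-hand side of (2.1) never exceeds $2(L+\varepsilon)$. Hence *every* pair of populations belongs to the class with $\ell=L$ and $\varphi(\varepsilon)=L+\varepsilon$.

Put $q(\varepsilon)=n\varepsilon^2/\varphi(\varepsilon)$. This function is continuous, it is at most $n\varepsilon$, and
$$q(x\varepsilon)\ge xq(\varepsilon)\qquad(x\ge1).\tag{2.2}$$
Therefore the equation
$$q(\varepsilon)=m\log\{e+\ell/\varphi(\varepsilon)\}\tag{2.3}$$
has a unique root $\varepsilon_*$. It satisfies $q(\varepsilon_*)\ge m$ and $\varepsilon_*\ge m/n$.

## 3. Convergence rates of depth-based classifiers

Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line. All proofs are given in the Appendix.

**Theorem 3.1.** *Suppose that the populations belong to $\mathcal P(\ell,\varphi)$, and let $\varepsilon\ge\varepsilon_*$. Each of the following statements holds with probability at least $1-e^{-q(\varepsilon)}$.*

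(i) *In both cases, for any fixed $\theta_0$ with $\mathcal E(\theta_0)\le\varepsilon$, we have $0\le\widehat R(\theta_0)-\min\widehat R\le C\varepsilon$.*

(ii) *In both cases, if $\varepsilon\ge(m/n)\log(e+n/m)$, then*
$$\mathcal E(\theta)\le2\{\widehat R(\theta)-\min\widehat R\}+C\varepsilon\quad\text{for all }\theta.$$

(iii) *In the R-depth case, if $\varepsilon\ge(m/n)\log\rho$, then every maximum margin optimizer satisfies $\mathcal E(\hat\theta)\le C\varepsilon$.*

(iv) *In both cases, every maximum margin optimizer of a given thinned criterion satisfies $\mathcal E(\hat\theta)\le C\varepsilon$.*

Part (i) concerns the optimal training value, and the other parts concern the performance on future observations. Part (ii) applies to all optimizers, and also to the approximate optimizers used in practice. The next theorem shows that $\varepsilon_*$ and the additional restrictions in (ii) and (iii) are of the right order.

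**Theorem 3.2.** *Let $m\ge4$ and $m/n\le\ell\le1$. In the R-depth case, assume also that $\ell\le\min(\pi_1,\pi_2)$. Let $\varphi$ be any modulus.*

(i) *Every estimator $\hat\theta$ satisfies $\sup_{\mathcal P(\ell,\varphi)}{\rm E}\,\mathcal E(\hat\theta)\ge\varepsilon_*/500$. The estimators in Theorem 3.1(iv) attain this order.*

(ii) *Put $r=n/m$ in the H-depth case. In the R-depth case, take equal priors and put $r=\min(\rho,n/m)$. If $\hat\theta$ is always an optimizer of $\widehat R$, then, however it is selected,*
$$\sup_{\mathcal P(\ell,\varphi)}{\rm E}\,\mathcal E(\hat\theta)\ge c\Big(\varepsilon_*+\frac mn\log r\Big).$$
*Maximum margin optimizers attain this order.*

The condition $\ell\le\min(\pi_1,\pi_2)$ is natural, since a constant classifier has error $\min(\pi_1,\pi_2)$.

When $\rho$ is bounded, the maximum margin regression depth classifier is thus minimax in order over all these classes simultaneously. No version of the half-space depth direction has this property. For $\ell=m/n$, for instance, the worst-case excess is of order $(m/n)\log(e+n/m)$ when all $n_1n_2$ pairs are used, whereas $n$ disjoint pairs give the order $m/n$.

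The following corollaries spell out some consequences. The first two make no assumption on the form of the populations.

**Corollary 3.1.** *For $t>0$, put $a_t=\sqrt{L(m+t)/n}+(m+t)/n$. For any two populations, with probability at least $1-e^{-t}$,*
$$|\min\widehat R-L|\le Ca_t,\qquad\mathcal E(\hat\theta)\le C\Big\{a_t+\frac mn\log\Big(e+\frac nm\Big)\Big\}$$
*for every optimizer $\hat\theta$. For maximum margin optimizers in the R-depth case, $\log(e+n/m)$ may be replaced by $\log\rho$.*

*In particular, let $F_n$ be the empirical distribution of $n$ independent observations from any $F$ on $\mathbb R^m$, and fix a point $\mathbf x$. With probability at least $1-e^{-t}$, its half-space depth satisfies*
$$|HD(\mathbf x,F_n)-HD(\mathbf x,F)|\le C\Big\{\sqrt{HD(\mathbf x,F)\frac{m+t}n}+\frac{m+t}n\Big\}.$$

Hayakawa *et al.* (2023) showed that a sample size of order $m/HD(\mathbf x,F)$ makes the sample depth positive with probability at least one half. By Corollary 3.1, a sample size of order $m/\{\eta^2HD(\mathbf x,F)\}$ gives the depth to within a relative error $\eta\in(0,1)$.

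**Corollary 3.2.** *Let $m$ and the populations depend on $N$. If $(m+\log N)/n\to0$, then $\min\widehat R-L\to0$ and $\mathcal E(\hat\theta)\to0$ almost surely, for any choice of optimizers. If $(m+\log N)/(nL)\to0$, then $\min\widehat R/L\to1$ almost surely. Under the latter condition, in the R-depth case with bounded $\rho$, we also have $R(\hat\theta)/L\to1$ almost surely for maximum margin optimizers.*

The first assertion recovers the four limits in Theorem 3.1 of Ghosh and Chaudhuri (2005). For fixed populations, convergence of the normalized coefficients follows from it by their compactness argument, under their uniqueness and continuity assumptions. The ratio statements remain informative when the classes become better separated as features are added.

**Corollary 3.3.** *Let $\ell\ge m/n$ and $\varphi(\varepsilon)=\min(B\varepsilon,\ell+\varepsilon)$, where $B\ge1$. Up to absolute constants, $\varepsilon_*$ equals*
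$$\frac{Bm}n\log\Big(e+\frac{n\ell}{B^2m}\Big)\quad\text{if }B^2\le\frac{n\ell}m,\qquad\text{and}\qquad\sqrt{\frac{\ell m}n}\quad\text{otherwise}.$$

This is the modulus that arises under the bounded noise condition of Massart and Nédélec (2006). Their bound has the sample size $n$ inside the logarithm. Here it is replaced by $n\ell$.

## 4. Concluding remarks

The improvement rests on one geometric fact, Lemma A.2. In the distance used in (2.1), an $\varepsilon$-packing of all half-spaces can have size $(1/\varepsilon)^{cd}$. A packing of the $\varepsilon$-optimal half-spaces has size at most $\{C(1+L/\varepsilon)\}^d$. The proof uses the fact that no half-space has error below $L$, so there is no conflict with the lower bounds for uniform convergence of Kontorovich and Larsen (2026).

Our rates are exact in the worst case over each class, and the populations used for the lower bounds are discrete. Particular smooth populations can allow faster convergence, as in Fan *et al.* (2020). We have not tried to optimize the constants, and the results do not reduce the computational cost of finding an optimizer.

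## Appendix. Proofs

We will need the following standard facts (see, for example, Boucheron *et al.* 2013 and, for (c), Sauer 1972).

**Result A.1.**

(a) (Bernstein) *If the $X_i$ are independent and centred, with $|X_i|\le b$ and total variance at most $v$, then $\Pr\{|\sum X_i|>x\}\le2\exp\{-x^2/(2v+2bx/3)\}$.*

(b) (Hoeffding) *For independent symmetric signs $\sigma_i$, $\Pr\{|\sum\sigma_ia_i|\ge x\}\le2\exp\{-x^2/(2\sum a_i^2)\}$.*

(c) *Open half-spaces in $\mathbb R^d$, together with $\mathbb R^d$ itself, pick out at most $\{e(1+M/d)\}^{d+1}$ subsets of any $M$ points.*

(d) (Fano) *If $K$ distributions have pairwise Kullback–Leibler divergences at most $I$, then any rule for identifying them has average error probability at least $1-(I+\log2)/\log K$.*

Events involving a supremum over $\theta$ are projections of Borel sets, and we work on a complete probability space.

Put $W_\theta=\{w:\theta^{\rm T}w<1\}$. Then $W_\theta\supseteq V_\theta$, so that $P(W_\theta)\ge L$ for every $\theta$. Also, $W_{x\theta}$ decreases to $V_\theta$ as $x\to\infty$.

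Call a finite indexed family $A$ of vectors *feasible* if some $\theta$ satisfies $\theta^{\rm T}w\ge1$ for all $w\in A$. Let $\theta_A$ be the shortest such $\theta$, with $\theta_\emptyset=0$. The *basic vectors* of a family are the vectors $\theta_A$, where $A$ ranges over its feasible subfamilies.

By the Kuhn–Tucker conditions, $\theta_A$ is a non-negative combination of members of $A$ with $\theta_A^{\rm T}w=1$. By Carathéodory's theorem, at most $d$ of them are needed. Since the Kuhn–Tucker conditions are also sufficient, these members form a subfamily $B$ with $|B|\le d$ and $\theta_B=\theta_A$. We call $B$ a *basis* of $A$. Uniqueness of the shortest vector gives
$$\theta_{A'}=\theta_A\quad\text{whenever }B\subseteq A'\text{ and no member of }A'\text{ lies in }W_{\theta_A}.\tag{A.1}$$

The next lemma is the counting argument of Clarkson and Shor (1989); see also Matoušek (1995).

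**Lemma A.1.** *For $k>0$, a finite family has at most $\{e(1+k/d)\}^d$ basic vectors $\theta$ for which $W_\theta$ contains at most $k$ members of the family.*

**Proof.** Form $A'$ by keeping each member independently with probability $p=d/(d+k)$. For each $\theta$ being counted, (A.1) shows that the event that $A'$ is feasible and $\theta_{A'}=\theta$ has probability at least $p^d(1-p)^k\ge\{e(1+k/d)\}^{-d}$. These events are disjoint. □

Put $\Theta(\delta)=\{\theta:P(W_\theta)\le L+\delta\}$. The following proof combines Lemma A.1 with the leave-one-out argument for support vectors (see, for example, Gärtner and Welzl 2001). The idea of bounding a packing through an auxiliary sample is familiar from Haussler (1995).

**Lemma A.2.** *If $\mathcal N\subseteq\Theta(\delta)$ and $P(W_\theta\triangle W_{\theta'})>6\delta$ for all distinct $\theta,\theta'\in\mathcal N$, then $|\mathcal N|\le\{100(1+\ell/\delta)\}^d$.*

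**Proof.** It suffices to consider finite $\mathcal N$. Draw $h=\lfloor4d/\delta\rfloor$ independent vectors from $P$. For $\theta\in\mathcal N$, let $\theta^\circ=\theta_A$, where $A$ consists of the drawn vectors outside $W_\theta$.

We first show that
$${\rm E}\,P(W_{\theta^\circ}\setminus W_\theta)\le d/(h+1)\le\delta/4.$$
Draw one more vector, and let $A^+$ consist of those of the $h+1$ vectors that lie outside $W_\theta$. By (A.1), deleting a member of $A^+$ outside a given basis does not change $\theta_{A^+}$. Hence at most $d$ members $w$ of $A^+$ satisfy $\theta_{A^+\setminus\{w\}}^{\rm T}w<1$. Exchangeability gives the claim.

Every drawn vector in $W_{\theta^\circ}$ lies in $W_\theta$. The expected number of such vectors is therefore at most $h(\ell+\delta)\le4d(1+\ell/\delta)$.

Call $\theta$ *good* if this number is at most $16d(1+\ell/\delta)$ and $P(W_{\theta^\circ}\setminus W_\theta)\le\delta$. By Markov's inequality, each $\theta$ is good with probability at least $1/2$. Fix an outcome for which at least half of $\mathcal N$ is good. Since $P(W_{\theta^\circ})\ge L$, every good $\theta$ satisfies
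$$P(W_\theta\triangle W_{\theta^\circ})=2P(W_{\theta^\circ}\setminus W_\theta)+P(W_\theta)-P(W_{\theta^\circ})\le3\delta.$$
Thus $\theta\mapsto\theta^\circ$ is injective on the good vectors. Lemma A.1 gives $|\mathcal N|/2\le\{17e(1+\ell/\delta)\}^d$, and $34e<100$. □

**Lemma A.3.** *Let $w_1,\dots,w_M$ be independent, and let $Q$ put fixed weights $\lambda_i$ on them, with ${\rm E}Q=P$. Suppose that all weights are at most $1/n$, and that all but at most one are at least $1/(\kappa n)$, where $\kappa\ge1$. Consider either of the following settings:*

(a) $\mathcal T=\mathbb R^d$ *and* $b=(m/n)\log(e+\kappa n/m)$;

(b) $\mathcal T$ *is the set of basic vectors of $w_1,\dots,w_M$ and* $b=(m/n)\log\kappa$.

*If the populations belong to $\mathcal P(\ell,\varphi)$, $\varepsilon\ge\max(\varepsilon_*,b)$ and $\mathcal E(\theta_0)\le\varepsilon$, then, with probability at least $1-e^{-q(\varepsilon)}$,*
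$$\tfrac12\{P(W_\theta)-L\}+Q(V_{\theta_0})-Q(W_\theta)\le C\varepsilon\quad\text{for all }\theta\in\mathcal T.\tag{A.2}$$

**Proof.** For $|f|\le1$, the variance of $Qf$ is at most $P|f|/n$, and Result A.1(a) gives
$$\Pr\{|(Q-P)f|>x\}\le2\exp\Big\{-\frac{nx^2}{2(P|f|+x)}\Big\}.\tag{A.3}$$
Let $H$ be a large absolute constant, to be fixed at the end. The constants $c$ and $C$ in Steps 1–3 do not depend on $H$. Fix $\delta\ge H\varepsilon$. By (2.2) and (2.3),
$$q(\delta)\ge Hm\log\{e+\ell/\varphi(\delta)\},\qquad n\delta\ge Hm\log(e+\ell/\delta),\qquad\delta\ge Hb.\tag{A.4}$$
The second inequality follows from the first on applying $x\log(e+y)\ge\log(e+xy)$ with $x=\varphi(\delta)/\delta\ge1$. Define
$$\nu(\theta)=(P-Q)(W_\theta)-(P-Q)(V_{\theta_0}).$$

*Step 1: a net.* Put $\delta_j=2^j\delta$, and let $J\ge0$ be the least integer with $\delta_J\ge\varphi(\delta)$. Then $\delta_J\le2\varphi(\delta)$. For $0\le j\le J$, let $\mathcal N_j$ be a maximal subset of $\Theta(\delta)$ whose sets $W_\theta$ are at mutual distances exceeding $6\delta_j$. Since $\Theta(\delta)\subseteq\Theta(\delta_j)$, Lemma A.2 and (A.4) give
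$$\log|\mathcal N_j|\le C(1+J-j)q(\delta)/H.$$

For $j<J$ and $g\in\mathcal N_j$, link $W_g$ to a nearest set $W_{g'}$ with $g'\in\mathcal N_{j+1}$. For $g\in\mathcal N_J$, link $W_g$ to $V_{\theta_0}$. Every link starting at level $j$ joins sets at distance at most $12\delta_j$. For $j=J$, this follows from (2.1) and $P(W_g\setminus V_g)\le\delta$.

Apply (A.3) to the difference of the indicators of two linked sets, with $x_j=2^{-(J-j)/4}\delta/64$. The exponent has magnitude at least $nx_j^2/(26\delta_j)\ge c2^{(J-j)/2}q(\delta)$. For large $H$, this is at least twice $\log|\mathcal N_j|$. Since $\sum_jx_j\le\delta/8$, a union bound over all links yields
$$\Pr\Big\{\max_{g\in\mathcal N_0}\nu(g)>\delta/8\Big\}\le2\sum_{i\ge0}\exp\{-c2^{i/2}q(\delta)\}\le Ce^{-cq(\delta)}.\tag{A.5}$$

*Step 2: neighbours of the net.* Fix $g\in\mathcal N_0$. Let $\mathcal B_g$ be the event that some $\theta\in\mathcal T\cap\Theta(\delta)$ satisfies
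$$P(W_\theta\triangle W_g)\le6\delta,\qquad Q(W_\theta)\le3(\ell+\delta),\qquad|(Q-P)(E)|>\delta/16,$$
where $E$ is one of the sets $W_\theta\setminus W_g$ and $W_g\setminus W_\theta$.

Let $Q'$ be formed from an independent copy $w'_1,\dots,w'_M$ of the sample. Given an outcome in $\mathcal B_g$, fix such a $\theta$ and $E$. Since $n\delta\ge H$, the inequalities of Chebyshev and Markov show that, with conditional probability at least $1/2$,
$$|(Q'-P)(E)|\le\delta/32\quad\text{and}\quad Q'(W_\theta)\le4(\ell+\delta).$$
In that event, put $x=|(Q-Q')(E)|$ and $y=(Q+Q')(E)$. Then $x\ge\delta/32$ and $y\le2Q'(E)+x\le13\delta+x\le417x$. Consequently,
$$(Q+Q')(W_\theta)\le7(\ell+\delta)\quad\text{and}\quad x^2\ge c\delta y>0.\tag{A.6}$$
Thus $\Pr(\mathcal B_g)$ is at most twice the probability that (A.6) holds for some $\theta\in\mathcal T'$ and one of its two sets $E$. Here $\mathcal T'=\mathbb R^d$ in setting (a), while in setting (b) $\mathcal T'$ is the set of basic vectors of the pooled sample.

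Now exchange each $w_i$ with $w_i'$ independently with probability $1/2$. This preserves the joint distribution. It also leaves $\mathcal T'$ and $Q+Q'$ unchanged. Given the pooled sample and $E$, the difference $(Q-Q')(E)$ becomes a sum of random signs whose squared coefficients total at most $y/n$. By Result A.1(b), the second part of (A.6) has conditional probability at most $2e^{-cn\delta}$.

It remains to count the subsets of the pooled sample picked out by the eligible sets $W_\theta$. In setting (a), there are $2M\le4\kappa n$ points, so Result A.1(c) bounds the logarithm of the count by $Cnb$. In setting (b), the first part of (A.6) implies that $W_\theta$ contains at most $7\kappa n(\ell+\delta)+2$ pooled points. Lemma A.1 then bounds the logarithm of the count by
$$Cm\{\log\kappa+\log(e+\ell/\delta)+\log(n\delta/m)\}.$$
Moreover, $\log|\mathcal N_0|\le Cm\log(e+\ell/\delta)$. By (A.4), each of these three bounds is at most $Cn\delta(\log H)/H$. For large $H$, we conclude that
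$$\Pr\Big(\bigcup_{g\in\mathcal N_0}\mathcal B_g\Big)\le Ce^{-cn\delta}\le Ce^{-cq(\delta)}.\tag{A.7}$$

*Step 3: one scale.* By (A.3), $Q(V_{\theta_0})\le2(\ell+\delta)$ except with probability $2e^{-n\delta/4}$. When this holds, every $\theta\in\Theta(\delta)$ with $\nu(\theta)>0$ has
$$Q(W_\theta)\le Q(V_{\theta_0})+\delta\le3(\ell+\delta).$$
Suppose also that $\theta\in\mathcal T$ and that the events in (A.5) and (A.7) do not occur. Choosing $g\in\mathcal N_0$ with $P(W_\theta\triangle W_g)\le6\delta$, we obtain $\nu(\theta)\le\nu(g)+\delta/8\le\delta/4$. Hence
$$\Pr\{\nu(\theta)>\delta/4\text{ for some }\theta\in\mathcal T\cap\Theta(\delta)\}\le Ce^{-cq(\delta)}.$$

*Step 4: all scales.* Apply the last inequality with $\delta=2^kH\varepsilon$ for $k=0,1,\dots$. By (2.2) and $q(\varepsilon)\ge1$, we can fix $H$ so large that the exceptional probabilities sum to at most $e^{-q(\varepsilon)}$. Outside the exceptional events, take for each $\theta\in\mathcal T$ the least $k$ with $\theta\in\Theta(2^kH\varepsilon)$. This gives
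$$\nu(\theta)\le\tfrac12\{P(W_\theta)-L\}+H\varepsilon/4.$$
Since $P(V_{\theta_0})\le L+\varepsilon$, (A.2) follows. □

To pass from thinned measures to $\widehat P$, we use the averaging device of Hoeffding (1963).

**Lemma A.4.** *Let $G$ be a convex functional of a measure, and let $a>0$ and $q\ge1$. Suppose that every thinned version $Q$ satisfies $\Pr\{G(Q)>ax\}\le e^{-xq}$ for all $x\ge1$. Then $\Pr\{G(\widehat P)>2a\}\le e^{-q}$.*

**Proof.** Integrating the tail gives ${\rm E}\{G(Q)-a\}_+\le ae^{-q}$. By convexity, the same bound holds for the average $\widehat P$ of the thinned versions. Now apply Markov's inequality. □

**Proof of Theorem 3.1.** Fix $\theta_0$ with $\mathcal E(\theta_0)\le\varepsilon$, and let $Q$ be as in Lemma A.3. A maximum margin optimizer $\hat\theta$ for $Q$ is a basic vector, and $Q(W_{\hat\theta})=\min_\theta Q(V_\theta)$. In setting (b), (A.2) therefore gives
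$$\tfrac12\mathcal E(\hat\theta)+G_1(Q)\le C\varepsilon,\quad\text{where }G_1(Q)=Q(V_{\theta_0})-\min_\theta Q(V_\theta).\tag{A.8}$$
Both terms on the left are non-negative. In setting (a), replace $\theta$ by $x\theta$ in (A.2) and let $x\to\infty$. This gives
$$G_2(Q):=\sup_\theta\{\tfrac12\mathcal E(\theta)+Q(V_{\theta_0})-Q(V_\theta)\}\le C\varepsilon.\tag{A.9}$$

In the R-depth case, $\widehat P$ itself satisfies the assumptions of Lemma A.3 with $\kappa=\rho$. So (A.8) proves (iii).

Every thinned version satisfies these assumptions with $\kappa=2$. This is clear in the H-depth case. In the R-depth case, the weight $\pi_k/\lceil n\pi_k\rceil$ is at most $1/n$, and it is at least $1/(2n)$ unless $n\pi_k<1$. The exception can occur for only one class, which then contributes a single point. Since $(m/n)\log2\le\varepsilon_*$, (A.8) proves (iv).

Finally, $G_1$ and $G_2$ are suprema of affine functionals, and hence convex. For each thinned version, apply (A.8) with $x\varepsilon$ in place of $\varepsilon$. Under the condition in (ii), apply (A.9) with $2x\varepsilon$ in place of $\varepsilon$. By (2.2), the hypothesis of Lemma A.4 holds with $a=C\varepsilon$ and $q=q(\varepsilon)$. The resulting bound on $G_1(\widehat P)$ is (i). The bound on $G_2(\widehat P)$, together with $\widehat R(\theta_0)\ge\min\widehat R$, gives (ii). □

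**Proof of Theorem 3.2.** The upper bounds follow by integrating the tails in Theorem 3.1, using (2.2) and $\varepsilon_*\ge m/n$. We turn to the lower bounds. The use of Fano's inequality follows Massart and Nédélec (2006), and configurations of points on orthogonal circles appear in Kontorovich and Larsen (2026). The guard points below are added to enforce an arbitrary modulus.

(i) Label the classes so that $n=n_1/\pi_1$, with the convention $\pi_1=1$ in the H-depth case. Since $q(3\ell)\ge9m/4>m\log(e+1/3)$, we have $\varepsilon_*\le3\ell$. Hence $\varphi_*:=\varphi(\varepsilon_*)\le4\ell$. Put
$$s=\lfloor m/3\rfloor,\qquad K=\lceil\ell/\varphi_*\rceil+3,\qquad p=\frac{\varphi_*}{100s},\qquad\gamma=\frac{\varepsilon_*}{2\varphi_*}.$$
Then $s\ge m/5$, $K\ge4$, $\gamma\le1/2$ and $sKp\le(\ell+4\varphi_*)/100\le\ell/3$.

*The populations.* Concentrate class 2 at the origin. Take $s$ disjoint blocks of three coordinates, and in block $j$ consider the points
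$$\mathbf y_{jk}=(1,\cos(\pi k/K),\sin(\pi k/K)),\qquad k=1,\dots,2K.$$
We specify class 1 by weights with total $\pi_1$, depending on $\sigma\in\{1,\dots,K\}^s$. For even $k$, give $\mathbf y_{jk}$ the weight $p$. Give $-\mathbf y_{jk}$ the weight $p(1+\gamma)$ if $k=2\sigma_j$, and the weight $p(1-\gamma)$ for the other even $k$. These pairs use a total weight of at most $2sKp$, which does not depend on $\sigma$. Divide the remaining weight equally among the points $\mathbf y_{jk}$ with odd $k$, which we call *guards*. Each guard has weight at least $p$.

*The optimum.* For the moment, exclude $\beta\ge0$ in the R-depth case. Then $R(\theta)$ is the weight of a set $E=\{\mathbf z:\boldsymbol\alpha^{\rm T}\mathbf z\le b\}$ with $b\ge0$. Such a set contains at least one member of each pair $\pm\mathbf y_{jk}$.

Choose $\boldsymbol\alpha$ so that, in each block, $\boldsymbol\alpha^{\rm T}\mathbf y_{jk}$ is negative for $k=2\sigma_j$ and positive otherwise. In the R-depth case, take $\beta<0$ close to zero. The error set $E^*$ of this vector $\theta^*$ consists exactly of the lighter members of the pairs. It therefore has the least possible weight, and this weight is at most $\ell/3$.

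An excluded vector has $R(\theta)\ge\pi_2\ge\ell$, so $\theta^*$ is optimal overall. Moreover, an excluded vector satisfies $\mathcal E(\theta)\ge2\ell/3$ and $P(V_\theta\triangle V_{\theta^*})\le\mathcal E(\theta)+2L\le2\mathcal E(\theta)$.

*The modulus.* Suppose that $\theta$ is not excluded and that $\mathcal E(\theta)\le u$. Let $S$ be the number of pairs whose lighter member is missing from $E$. Each such pair contributes $p\gamma$ to the excess, so $pS\le u/\gamma$.

In block $j$, the indices $k$ with $\mathbf y_{jk}\in E$ form a cyclic arc. This arc contains the index of each pair counted by $S$ in that block, except possibly $2\sigma_j$. An arc with $a$ even indices has at least $a-1$ odd ones. Thus $E$ contains at least $S-2s$ guards, and $pS\le2sp+u$.

Using the first bound when $u\le\varepsilon_*$ and the second when $u>\varepsilon_*$, we obtain $pS\le2\varphi(u)$. Hence
$$P(V_\theta\triangle V_{\theta^*})\le u+2pS\le5\varphi(u).$$
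By the triangle inequality, all these populations belong to $\mathcal P(\ell,\varphi)$.

*The testing bound.* Changing one coordinate of $\sigma$ interchanges the weights of two atoms. The Kullback–Leibler divergence between the resulting laws of the data is
$$2np\gamma\log\frac{1+\gamma}{1-\gamma}\le8np\gamma^2=\frac{q(\varepsilon_*)}{50s}\le\frac{\log K}{10}.$$
Let $\sigma$ be uniformly distributed. Say that $\hat\theta$ fails in block $j$ if it is excluded or if its error set differs from $E^*$ in that block. The part of $E^*$ in block $j$ determines $\sigma_j$. Result A.1(d), applied conditionally on the other coordinates, therefore shows that each block fails with probability at least $2/5$.

The excess is at least $p\gamma$ times the number of failed blocks. For excluded vectors this holds because $2\ell/3\ge sp\gamma=\varepsilon_*/200$. The average excess is thus at least $\varepsilon_*/500$.

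(ii) In view of (i) and $\varepsilon_*\ge m/n$, it suffices to prove the lower bound $c(m/n)\log r$ when $r$ exceeds a large absolute constant. Label the classes so that $n_1\le n_2$. Now put
$$s=\lfloor m/2\rfloor-1,\qquad K=\lceil4n_1/\log r\rceil,\qquad\mathbf x_k=(1,k,\dots,k^{2s},0,\dots,0)\quad(1\le k\le K).$$
Then $s\ge m/5$, $sr\le n_1$ and $K\le5n_1/\log r$. For $J\subseteq\{1,\dots,K\}$ with $|J|\le s$, the polynomial
$$h_J(k)=\prod_{j\in J}\{(k-j)^2-1/4\}$$
is a linear function of $\mathbf x_k$. It is negative for $k\in J$ and positive for the other indices.

*The populations.* In the R-depth case, put $\eta=s/n_1$. Class 1 is uniform on the $\mathbf x_k$. Class 2 has mass $\eta/K$ at each $\mathbf x_k$ and mass $1-\eta$ at the origin. Let $\theta^J$ consist of the coefficients of $h_J$ and a negative $\beta$ close to zero. For any $\theta$, put $J(\theta)=\{k:\boldsymbol\alpha^{\rm T}\mathbf x_k+\beta<0\}$.

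In the H-depth case, put $\eta=1/n_1$, and let $\mathbf e$ be the last coordinate vector. Choose $\tau>0$ so small that $h_J(l)>\sqrt\tau+\tau h_J(k)$ for all $|J|\le s$, all $k$ and all $l\notin J$. Class 1 has mass $(1-\eta)/K$ at each $\mathbf x_k$ and mass $\eta$ at $\mathbf e$. Class 2 has mass $1/(2K)$ at each $\mathbf e+\tau\mathbf x_k$ and mass $1/2$ at the origin. Let $\theta^J$ consist of the coefficients of $h_J$, with last coordinate $\sqrt\tau$. For any $\theta$, put $J(\theta)=\{k:\boldsymbol\alpha^{\rm T}\mathbf x_k<0\}$.

In both cases, $\eta\le1/4$, and $\theta^*=\theta^\emptyset$ has $R(\theta^*)=\eta/2\le\ell$. Its errors are the class 2 observations at the $\mathbf x_k$ in the R-depth case, and the pairs $(\mathbf e,\mathbf e+\tau\mathbf x_k)$ in the H-depth case. A vector $\theta$ corrects the $k$th of these exactly when $k\in J(\theta)$. It then errs on the class 1 observation $\mathbf x_k$, or on the pair $(\mathbf x_k,\mathbf 0)$, respectively. Thus
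$$P(V_{\theta^*}\setminus V_\theta)=\frac{\eta|J(\theta)|}{2K},\qquad P(V_\theta\setminus V_{\theta^*})\ge\frac{(1-\eta)|J(\theta)|}{2K}.$$
It follows that $\theta^*$ is optimal and that
$$\mathcal E(\theta)\ge\frac{|J(\theta)|}{4K},\qquad P(V_\theta\triangle V_{\theta^*})\le2\mathcal E(\theta).\tag{A.10}$$
In particular, these populations belong to $\mathcal P(\ell,\varphi)$ for every modulus.

*A likely event.* Let $a_k$ and $b_k$ count the observations at the atom with index $k$ in the first and the second sample. Let $b_0$ count the observations at the origin. Call $k\ge1$ *open* if $a_k=0<b_k$.

In the R-depth case, let $\mathcal A$ be the event $n_2-b_0\ge sr/4$. The binomial variable $n_2-b_0$ has mean $s\rho\ge sr$, so $\Pr(\mathcal A)\ge1/2$ for large $r$. In the H-depth case, let $\mathcal A$ be the event that $\mathbf e$ is observed exactly once and $n_2/2\le b_0\le3n_2/4$. For large $r$, its probability is at least $1/(4e)$, and it also implies $n_2-b_0\ge sr/4$.

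Condition on which observations fall at the origin or at $\mathbf e$, and suppose that $\mathcal A$ occurs. The indices of the other observations are independent and uniform. Put $h=\lceil4s\sqrt r\rceil$. For large $r$, we have $h\le K/2$ and $4h\le sr/4$. The expected number of uniform draws needed to see $h$ distinct indices is at most $2h$. So the second sample contains $h$ distinct indices with probability at least $1/2$.

The first sample misses each of these $h$ indices with probability at least $(1-1/K)^{n_1}\ge r^{-1/2}$, and these events are pairwise negatively correlated. The number missed therefore has mean $\mu\ge4s$ and variance at most $\mu$. By Chebyshev's inequality, it is at least $s$ with probability at least $5/9$. Hence, with probability at least $c$, the event $\mathcal A$ occurs and there are at least $s$ open indices.

*Every optimizer has $|J(\theta)|\ge s$ on this event.* Suppose that $J=J(\theta)$ has fewer than $s$ elements, and choose an open index $k'\notin J$. In the R-depth case,
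$$\widehat R(\theta)\ge\sum_{k\in J}\frac{a_k}{2n_1}+\sum_{k\notin J}\frac{b_k}{2n_2}>\widehat R(\theta^{J\cup\{k'\}}),$$
where the sums run over $1\le k\le K$. In the H-depth case, let $J_0$ be the set of open indices in $J$. Since $b_0\ge b_k$ for all $k$, we have $a_kb_0\ge b_k$ for $k\in J\setminus J_0$. Therefore
$$n_1n_2\widehat R(\theta)\ge\sum_{k\in J}a_kb_0+\sum_{k\notin J}b_k\ge\sum_{k\notin J_0}b_k>\sum_{k\notin J_0\cup\{k'\}}b_k=n_1n_2\widehat R(\theta^{J_0\cup\{k'\}}).$$
In neither case is $\theta$ an optimizer. By (A.10), with probability at least $c$, every optimizer has excess at least $s/(4K)\ge m\log r/(100n)$. □

**Proof of Corollary 3.1.** Take $\ell=L$, $\varphi(u)=L+u$ and $\varepsilon=2a_t$. Then $q(\varepsilon)\ge2(m+t)$, and hence $\varepsilon\ge\varepsilon_*$. Fix $\theta_0$ with $\mathcal E(\theta_0)\le\varepsilon$. By (A.3), every thinned version $Q$ satisfies
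$$\Pr\{|(Q-P)(V_{\theta_0})|>8x\varepsilon\}\le2e^{-32xq(\varepsilon)/9}\le e^{-xq(\varepsilon)}\qquad(x\ge1).$$
Lemma A.4 gives $|\widehat R(\theta_0)-R(\theta_0)|\le16\varepsilon$, except with probability $e^{-q(\varepsilon)}$. Together with Theorem 3.1(i), this bounds $|\min\widehat R-L|$.

The bounds on $\mathcal E(\hat\theta)$ follow from parts (ii) and (iii), after adding the relevant logarithmic term to $\varepsilon$. The total exceptional probability is at most $4e^{-2(m+t)}\le e^{-t}$.

For the last assertion, use the H-depth case with $n_1=n_2=n$, class 1 distributed as $F$, and class 2 concentrated at $\mathbf x$. Then $L=HD(\mathbf x,F)$ and $\min\widehat R=HD(\mathbf x,F_n)$. □

**Proof of Corollary 3.2.** Take $t=2\log N$ in Corollary 3.1 and apply the Borel–Cantelli lemma. The first condition gives $a_t\to0$ and $(m/n)\log(e+n/m)\to0$. The second gives $a_t/L\to0$ and, for bounded $\rho$, $m\log\rho/(nL)\to0$. □

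**Proof of Corollary 3.3.** By (2.2), it suffices to check that the two sides of (2.3) are comparable at the proposed value $\varepsilon$. Put $x=n\ell/(B^2m)$.

If $x\ge1$, put $y=\log(e+x)\le2x$. Then $B\varepsilon=\ell y/x\le2\ell$, so that $B\varepsilon/2\le\varphi(\varepsilon)\le B\varepsilon$. The two sides of (2.3) have orders $my$ and $m\log(e+x/y)$, which are comparable.

If $x<1$, then $\varepsilon\le\ell\le B\varepsilon$. Thus $\ell\le\varphi(\varepsilon)\le2\ell$, and both sides have order $m$. □

## References

Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities*. Oxford: Oxford University Press.

Bousquet, O., Hanneke, S., Moran, S. and Zhivotovskiy, N. (2020) Proper learning, Helly number, and an optimal SVM bound. In *Proc. 33rd Conference on Learning Theory*. arXiv:2005.11818.

Christmann, A., Fischer, P. and Joachims, T. (2002) Comparison between various regression depth methods and the support vector machine to approximate the minimum number of misclassifications. *Comput. Statist.*, **17**, 273–287.

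Clarkson, K.L. and Shor, P.W. (1989) Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, **4**, 387–421.

Clémençon, S., Lugosi, G. and Vayatis, N. (2008) Ranking and empirical minimization of $U$-statistics. *Ann. Statist.*, **36**, 844–874.

Devroye, L. and Lugosi, G. (1995) Lower bounds in pattern recognition and learning. *Pattern Recognition*, **28**, 1011–1018.

Fan, Y., Han, F., Li, W. and Zhou, X.-H. (2020) On rank estimators in increasing dimensions. *J. Econometrics*, **214**, 379–412.

Gärtner, B. and Welzl, E. (2001) A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, **25**, 569–590.

Ghosh, A.K. and Chaudhuri, P. (2005) On data depth and distribution-free discriminant analysis using separating surfaces. *Bernoulli*, **11**, 1–27.

Hanneke, S., Larsen, K.G. and Zhivotovskiy, N. (2024) Revisiting agnostic PAC learning. arXiv:2407.19777.

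Hanneke, S., Wang, H. and Xu, M. (2026) Optimal learning under Tsybakov noise. arXiv:2608.08416.

Haussler, D. (1995) Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, **69**, 217–232.

Hayakawa, S., Lyons, T. and Oberhauser, H. (2023) Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields*, **185**, 705–746.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, **58**, 13–30.

Koltchinskii, V. (2006) Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.*, **34**, 2593–2656.

Kontorovich, A. and Larsen, K.G. (2026) A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004.

Massart, P. and Nédélec, É. (2006) Risk bounds for statistical learning. *Ann. Statist.*, **34**, 2326–2366.

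Mathiasen, M.E., Qian, J. and Zhivotovskiy, N. (2026) An optimal agnostic PAC algorithm. arXiv:2608.06363.

Matoušek, J. (1995) On geometric optimization with few violated constraints. *Discrete Comput. Geom.*, **14**, 365–384.

Mukherjee, D., Banerjee, M. and Ritov, Y. (2021) Optimal linear discriminators for the discrete choice model in growing dimensions. *Ann. Statist.*, **49**, 3324–3357.

Sauer, N. (1972) On the density of families of sets. *J. Combin. Theory Ser. A*, **13**, 145–147.
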